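# PC-EL: Error-Locating Critics for Provable Exploration When the Model Is Only Locally Right

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear model of an environment may be accurate where a good policy goes and badly wrong elsewhere. The PC-PG algorithm of Agarwal et al. (2020) is known to tolerate this when the features of the two parts are exactly orthogonal. This work determines how much separation is needed. Suppose that, for each action at each state a comparator policy visits, some unknown linear function of the $d$ features equals $1$ there and is at most $\eta$ in magnitude wherever the model fails. We introduce the *Policy Cover–Error Locator* (PC-EL) algorithm, which matches the comparator to any accuracy in polynomial time when $\eta\le d^{-1/2-c}$. Every algorithm needs $\exp(\Omega(\eta^2d))$ episodes in the worst case, so the exponent $1/2$ is sharp.

The result rests on an agnostic guarantee that holds in every MDP. Its error term is an explicit *local misspecification* averaged under the comparator. This quantity does not depend on the algorithm's iterates, and it is controlled both by the $\ell_\infty$ error and by the worst-case transfer error. One version of PC-EL uses only Bellman backups and greedy policies. The main tool is a critic modeled on Berlekamp–Welch decoding, which is accurate wherever the model is valid without identifying that region.

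## 1 Introduction

Most guarantees for exploration with linear features require the linear model to be nearly correct on every state-action pair, or on average under every policy. A single reachable region where the features are poor makes these bounds vacuous, even if no good policy enters it.

Agarwal, Henaff, Kakade and Sun (2020) showed that one can do better. Their algorithm, PC-PG, pays only for a *transfer error*: the error, under a comparator's state distribution, of least-squares critics trained on the algorithm's own policy cover. In their example the model is exact on one part of an MDP and arbitrary on the rest, and PC-PG competes with the best policy on the first part.

Their work leaves three questions.

1. **Is orthogonality necessary?** Their example makes every feature of the bad part orthogonal to every feature of the good part. As they point out, fitting errors can otherwise spread from one part to the other.
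2. **Which property of the MDP makes local guarantees possible?** Transfer error is defined through the covers and critics that the algorithm produces.
3. **Must the algorithm be incremental?** They conjecture that strong guarantees beyond $\ell_\infty$ require incremental methods, because Bellman backups propagate values from the bad part.

This work addresses all three.

| Approach | Where error is measured | Defined without the iterates? | Arbitrary dynamics in a reachable region |
|---|---|---|---|
| Jin et al. (2020); Vial et al. (2022) | every pair | yes | not covered |
| Li and Yang (2024) | under every policy | yes | not covered |
| PC-PG; COPOE (Zanette et al., 2021) | comparator's states | no | shown for orthogonal features |
| PC-EL (this paper) | comparator's states, or its own pairs | yes | up to the sharp threshold $\eta\approx d^{-1/2}$ |

*Table 1: Guarantees for exploration under misspecification.*

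### 1.1 Our Contributions

**Partially well-specified models.** Orthogonality of two whole subspaces can be replaced by approximate orthogonality to one unknown direction, which may change from pair to pair. Good and bad features may share all other directions. Call a pair $x$ *$\eta$-protected* if some linear function of the features equals $1$ at $x$ and some linear model is exact wherever that function exceeds $\eta$ in magnitude.

**Theorem 1.1 (Informal theorem for partially well-specified models).** *PC-EL is within $\epsilon$ of every policy that visits only states whose actions are $\eta$-protected. Its time and sample complexity are polynomial if $\eta\le d^{-1/2-c}$ for a constant $c>0$, and $\exp(\widetilde O(1+\eta^2d))$ for all $\eta\le1/2$. Any algorithm with this guarantee needs $\exp(\Omega(\eta^2d))$ episodes.*

There is no error floor: for fixed $\eta$, the suboptimality can be made arbitrarily small.

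**Local misspecification.** We define an error $\zeta_h(x)$ at each pair $x$. It is the uniform error of a linear model after all residuals are multiplied by the most favorable linear weight that equals $1$ at $x$.

**Theorem 1.2 (Informal agnostic theorem).** *For every MDP and every $D$-dimensional feature map, PC-EL finds in polynomial time a policy $\widehat\pi$ such that, for all $\pi$,*
$$V^{\widehat\pi}\ \ge\ V^\pi-\epsilon-\widetilde O(\sqrt D)\sum_h\mathbb E_\pi\max_a\zeta_h(s_h,a).$$
*The factor $\sqrt D$ is optimal up to logarithms.*

**Bellman backups.** A second mode of PC-EL is a form of optimistic value iteration. It pays $\widetilde O(D)\sum_h\mathbb E_\pi\zeta_h(s_h,a_h)$, which involves only the comparator's own actions. So local guarantees for general features require neither incremental updates nor Monte Carlo evaluation.

### 1.2 Related Work

We discuss guarantees under misspecification first, and then the sources of our techniques.

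Transfer error was introduced by Agarwal et al. (2021) and combined with exploration in PC-PG. COPOE (Zanette et al., 2021) improves the sample complexity, and ENIAC (Feng et al., 2021) allows nonlinear critics. Zanette and Wainwright (2022) give an algorithm-independent version for $Q$-learning, which quantifies over pairs of training and target policies. Li and Yang (2024) bound the model error on average under every policy. Liu et al. (2024) let each policy's error be a small multiple of its suboptimality. For $\ell_\infty$ error, the $\sqrt d$ barrier is due to Du et al. (2020) and Lattimore et al. (2020). Our lower bound adapts the former's tree construction; the new part of Theorem 1.1 is the upper bound.

For state aggregation, Russo (2020) studies the approximation benefits of policy gradient. One can also treat the hidden state within a class as an opponent and use tabular algorithms for uninformed Markov games (Tian et al., 2021; Liu et al., 2026). Appel and Kosoy (2025) develop a general statistical theory of set-valued models, without efficient algorithms.

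We take the policy cover from PC-PG, the treatment of unknown pairs from R-max (Brafman and Tennenholtz, 2002), and backward Monte Carlo planning from PSDP (Bagnell et al., 2004). The critic draws on four earlier ideas:

- Multiplying by an unknown error locator and linearizing is the decoder of Welch and Berlekamp (1986).
- Labels are denoised by defensive forecasting (Vovk et al., 2005), a use related to multicalibration (Hébert-Johnson et al., 2018).
- Predicting the value of least leverage resembles the Christoffel–Darboux approximation of Marx et al. (2021).
- Abstention follows the KWIK framework (Li et al., 2008).

Tensor powers are used as in Alon (2009).

## 2 Setting

An episodic MDP has horizon $H$, a countable state space $\mathcal S$, a set of $A$ actions, an initial distribution $\nu_1$, transitions $P_h$, and rewards $r_h(s,a)\in[0,1/H]$. We write $x=(s,a)$ for a pair. The value of a policy is $V^\pi=\mathbb E_\pi\sum_hr_h(x_h)\in[0,1]$. At most $c_h=(H-h+1)/H$ can be collected from layer $h$ onward.

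The agent runs episodes from $\nu_1$. It observes rewards and can evaluate the features of every action at its current state. Time is measured in arithmetic operations.

The functions that a critic must fit at layer $h$ are
$$\mathcal T_h=\{P_hf,\ r_h+P_hf\ :\ f:\mathcal S\to[0,1]\}.$$
In a linear MDP, all of them are linear in the features. We make no such assumption.

Given sets of pairs $G=(G_h)_{h\le H}$, let $V_G^\pi$ be the expected reward that $\pi$ collects strictly before its first pair $x_h\notin G_h$. If $\pi$ stays in $G$, then $V^\pi_G=V^\pi$.

**Notation.** Vector norms are Euclidean, and $\|v\|_M^2=v^\top Mv$. The given features are $\phi_h(x)\in\mathbb R^d$. The algorithm runs on features $\psi_h(x)\in\mathbb R^D$, which may be $\phi_h$ or a polynomial lift of it. Both have norm at most $1$. We omit the layer index when it is clear.

## 3 The Policy Cover–Error Locator (PC-EL) Algorithm

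To motivate the critic, suppose that a target $g$ equals $v\cdot\phi$ except on an unknown bad set. Suppose also that an unknown function $p=u\cdot\psi$ vanishes on that set. Then
$$p(x)g(x)-q(x)=0\quad\text{for every }x,\qquad\text{where }q=p\cdot(v\cdot\phi).$$
This identity holds on bad pairs too. If $q=w\cdot\psi$, it says that the vectors
$$z(x,y)=\big(y\,\psi(x),\ \psi(x)\big)\in\mathbb R^{2D},\qquad y=g(x),$$
are all orthogonal to $(u,-w)$. Hence, if $z(x,y)$ lies in the span of noiseless observed vectors and $p(x)\ne0$, then $y=g(x)$. We can therefore predict correctly without finding $p$.

Algorithm 1 makes this idea robust. It replaces the span by an ellipsoid, and it replaces noisy labels by forecasts of them.

PC-EL takes a norm bound $B\ge1$, an accuracy $\alpha\in(0,1]$, and a failure probability $\delta$. It sets
$$\lambda=\frac{\alpha^2}{8B^2},\qquad N=\Big\lceil4D\log_2\frac4\lambda\Big\rceil,\qquad R=\sqrt{2N}+1,\qquad\beta=\frac\lambda N,$$
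$$\iota=\ln\frac{72H^2N}{\delta},\qquad n=\Big\lceil\frac{8\sqrt\iota\,N}{\beta}\Big\rceil^4,\qquad K=n^{3/4}.$$

---

**Algorithm 1: Error-locating critic**

Initialize $\Lambda=\lambda I_{2D}$ and $S=0$. For $i=1,\dots,n$:

1. Receive a pair $x_i$. For $y\in[0,1]$, define
$$\omega(y)=\mathrm{clip}_{[0,1]}\big(\|z(x_i,y)\|^2_{\Lambda^{-1}}-1\big),\qquad\Phi(y)=\big(1,\ \omega(y)\,z(x_i,y)\otimes\psi(x_i)\big).$$
2. Let $F(y)=\langle S,\Phi(y)\rangle$. If $F(0)\le0$, set $\widehat y_i=0$. Otherwise, if $F(1)\ge0$, set $\widehat y_i=1$. Otherwise, find $\widehat y_i$ with $|F(\widehat y_i)|\le1/2$ by bisection.
3. Observe the label $y_i\in[0,1]$. With $\omega_i=\omega(\widehat y_i)$, $\Phi_i=\Phi(\widehat y_i)$ and $z_i=z(x_i,\widehat y_i)$, update
$$S\leftarrow S+(y_i-\widehat y_i)\Phi_i,\qquad\Lambda\leftarrow\Lambda+\omega_iz_iz_i^\top/K.$$

---

**Plausible values.** A value $y\in[0,1]$ is *plausible* at $x$ if $\|z(x,y)\|^2_{\Lambda^{-1}}\le2$. Unless stated otherwise, this refers to the final $\Lambda$. The prediction $\widehat g(x)$ is a minimizer of this quadratic over $y\in[0,1]$. If no value is plausible, the critic *abstains* at $x$.

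**Cover and penalty.** Each layer has two $D\times D$ matrices, $\Gamma_h$ and $\Omega_h$, initially $\lambda I$. A pair is *known* if $\|\psi(x)\|_{\Gamma_h^{-1}}\le1$. Its *penalty* is $b_h(x)=1/\|\psi(x)\|_{\Omega_h^{-1}}$ in backup mode and $0$ in rollout mode.

Each layer also has a list of distributions over pairs, initially empty. Let $\nu_{h+1}$ be the law of the next state when a pair is drawn from a uniformly chosen member of list $h$.

---

**Algorithm 2: PC-EL (backup or rollout mode)**

Repeat the following epoch.

1. **Plan.** Set $V_{H+1}=0$. For $h=H,\dots,1$:
   - Run a fresh critic, with no rounds if $h>1$ and list $h-1$ is empty. In each round, draw $s\sim\nu_h$. Play an action at which the current critic abstains, or any action if there is none. The labels are described below.
   - Set $Q_h(x)=c_h$ on unknown pairs. On known pairs, set $Q_h(x)=0$ if the critic abstains, and $Q_h(x)=\mathrm{clip}_{[0,c_h]}(\widehat g_h(x)-b_h(x))$ otherwise.
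   - Let $\widehat\pi_h$ be greedy for $Q_h$, breaking ties toward unknown pairs.
2. **Extend the cover.** Run $\widehat\pi$ for $n$ episodes. Suppose that, for some $h$, the pair $x_h$ is unknown in at least $2\alpha n$ of them. Append to list $h$ the law $\rho$ of $x_h$ under $\widehat\pi$ conditioned on being currently unknown; it is sampled by rejection. Add to $\Gamma_h$ the average of $\psi\psi^\top$ over $n$ fresh draws from $\rho$. Start a new epoch.
3. **Audit (backup mode only).** For each $h$, run a fresh critic on independent pairs drawn from $\widehat\pi$ at layer $h$. Suppose some round has $x_i$ known, $\widehat y_i$ plausible at $x_i$, and $Q_h(x_i)\ge\widehat y_i+4\alpha$. *Record* one such $x_i$ with $\Delta=\widehat g_h(x_i)-\widehat y_i$. Add $\Delta^2\psi(x_i)\psi(x_i)^\top$ to $\Omega_h$. Start a new epoch.
4. Return $\widehat\pi$.

---

**Labels.** In backup mode, $V_h(s)=\max_aQ_h(s,a)$, and the label at layer $h$ is $r_h(x)+V_{h+1}(s')$.

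In rollout mode, the label is $r_h(x)$ plus the return of $\widehat\pi$ from $s'$. If this rollout plays an unknown pair at layer $k$, it stops and receives $c_k$ in place of the remaining rewards. Here $V_{h+1}(s')$ denotes the expected return of the rollout.

In both modes the label lies in $[0,c_h]$ and has mean $g_h=r_h+P_hV_{h+1}\in\mathcal T_h$.

**Intuition for the audit.** Two critics trained on the same target must agree wherever the model is valid. A disagreement at $x$ therefore shows that every valid error locator is small at $x$. The matrix $\Omega_h$ accumulates these linear constraints. With one-hot features, the penalty of a class is essentially the root sum of squares of the disagreements recorded in it.

## 4 Theory and Examples

We first state the results for partially well-specified models. We then give the agnostic guarantee and compare its error term with earlier ones. All proofs are in the appendices.

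### 4.1 Partially Well-specified Models: A Sharp Threshold

**Definition 4.1 (Protected pair).** Fix $W\ge1$. A pair $x$ at layer $h$ is *$\eta$-protected* if there is a vector $u$ with $\|u\|\le W$ and $u\cdot\phi(x)=1$ such that, on the neighborhood
$$\mathcal N(x)=\{x':|u\cdot\phi(x')|>\eta\},$$
every $g\in\mathcal T_h$ equals $v\cdot\phi$ for some $v$ with $\|v\|\le W$.

Nothing is assumed outside $\mathcal N(x)$. Different pairs may use different directions and different linear models. The algorithm knows neither these nor which pairs are protected.

**Theorem 4.2 (Partially Well-specified Models).** *Let $d\ge2$, $\eta\in[0,1/2]$, $\epsilon,\delta\in(0,1)$ and $Z=20dHW/\epsilon$. Let $t$ be the least positive integer with*
$$t\binom{d+t-1}{t}\eta^{2t}\le Z^{-6}.\tag{1}$$
*There is a choice of $\psi,B,\alpha$ for which the following holds with probability at least $1-\delta$. PC-EL uses $(dW)^{O(t)}\,\mathrm{poly}(H/\epsilon,\log(1/\delta))$ episodes, and time polynomial in this bound and $A$. Its output satisfies*
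$$V^{\widehat\pi}\ge V_G^\pi-\epsilon$$
*for every policy $\pi$ and every collection $G$ of $\eta$-protected pairs such that:*

- *in rollout mode, $G$ contains all or none of the actions at each state;*
- *in backup mode, $G$ contains $\mathcal N(x)$ for each of its members $x$.*

*Moreover, $t=1$ if $\eta=0$; $t\le\lceil4\ln Z/(c\ln d)\rceil$ if $\eta\le d^{-1/2-c}$; and always $t\le\lceil16\eta^2d+100\ln Z\rceil$.*

Under the usual normalization $W\le\mathrm{poly}(d)$, the second case costs $Z^{O(1+1/c)}\,\mathrm{polylog}(1/\delta)$ episodes. The next theorem shows that $\eta\ge d^{-1/2+c}$ requires $\exp(\Omega(d^{2c}))$ episodes.

**Theorem 4.3 (Lower Bound).** *Let $\eta\in(0,1/2]$ and $L=\lfloor\eta^2\lfloor d/2\rfloor/4\rfloor\ge1$. There is a family of MDPs with two actions, horizon $2L$ and optimal value $1/2$, in which every pair is $\eta$-protected with $W=2$. Any algorithm that, on each member, returns a policy of value above $1/4$ with probability at least $1/2$ needs at least $2^{L-1}-1$ episodes.*

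**Remark (Comparison with orthogonality).** The example of Agarwal et al. (2020, Section 4.4) has $\eta=0$, with $u=\phi(x)$. Definition 4.1 is much weaker even at $\eta=0$. Apart from the norm bound, it asks only that $\phi(x)$ lie outside the span of the misspecified features, so the well-specified features may span all of $\mathbb R^d$. For $\eta>0$, by duality, it asks that writing $\phi(x)$ as a combination of misspecified features require coefficients of $\ell_1$ norm at least $1/\eta$. The two theorems place the transition where this cost is about $\sqrt d$.

### 4.2 Agnostic Guarantees with Local Misspecification

**Definition 4.4 (Local misspecification).** A *probe* is a function $p=u\cdot\psi$ with $\|u\|\le B$. Its *defect*, and the *local misspecification* at $x$, are
$$\mathrm{def}_h(p)=\sup_{g\in\mathcal T_h}\ \min_{\|w\|\le B}\ \sup_{x'}\big|p(x')g(x')-w\cdot\psi(x')\big|,\qquad\zeta_h(x)=\inf_{p:\,p(x)=1}\mathrm{def}_h(p).$$
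The infimum over an empty set is $\infty$.

**Theorem 4.5 (Agnostic Guarantee of PC-EL).** *Fix any MDP, any features $\psi$, $B\ge1$ and $\epsilon,\delta\in(0,1)$. There is a choice of $\alpha$, with $R=O\big(\sqrt{D\log(2BDH/\epsilon)}\big)$, for which the following holds with probability at least $1-\delta$. PC-EL uses $\mathrm{poly}(D,B,H,1/\epsilon,\log(1/\delta))$ episodes, and time polynomial in this bound and $A$. For all policies $\pi$ simultaneously,*
$$V^{\widehat\pi}\ge V^\pi-\epsilon-3R\sum_{h=1}^H\mathbb E_\pi\max_a\zeta_h(s_h,a)\qquad\text{in rollout mode,}$$
$$V^{\widehat\pi}\ge V^\pi-\epsilon-3R^2\sum_{h=1}^H\mathbb E_\pi\,\zeta_h(s_h,a_h)\qquad\text{in backup mode.}$$

The algorithm is not given $\zeta$, and its sample complexity does not depend on $A$. Appendix D shows that no algorithm with polynomial sample complexity can replace $3R$ by $o(\sqrt D/\ln^3D)$.

### 4.3 Examples

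To compare with transfer error, we remove its dependence on the iterates. Let $\tau_h(x)$ be the supremum of the error at $x$ of the least-squares fit in $\phi$. The supremum is over all $g\in\mathcal T_h$ and all finitely supported training distributions with nonsingular second-moment matrix.

**Proposition 4.6.**

1. *($\ell_\infty$ error.) Suppose each $g\in\mathcal T_h$ is uniformly within $\xi$ of some $v\cdot\phi$ with $\|v\|\le W$, where $W\ge1$. With $\psi=(1,\phi)/\sqrt2$ and $B=2W$, we have $\zeta_h\le\xi$.*
2. *(State aggregation.) Let $\psi$ be one-hot and $B=2$. If rewards, and transitions in $\ell_1$, vary by at most $\xi$ within the class of $x$, then $\zeta_h(x)\le2\xi$.*
3. *(Transfer error.) Suppose some finitely supported distribution has $\mathbb E\,\phi\phi^\top\succeq\sigma I$ with $\sigma>0$. With $\psi=(\phi,\phi\otimes\phi)/\sqrt2$ and $B=6/\sigma$, we have $\zeta_h(x)\le16\tau_h(x)/\sigma$ whenever $\tau_h(x)\le1/2$.*

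Part 3 holds because the influence function of least squares is itself a probe times a residual. If least squares transfers to $x$ from every training distribution, then a good probe at $x$ must exist.

**Remark (The converses fail).** Let $\phi=(1,v)/\sqrt2$, where $v$ ranges over the rationals in $[-1,1]$. Give all pairs with $v\ne0$ one common reward and transition. Send pairs with $v=0$ to a separate state, so that some $g\in\mathcal T_h$ equals $\mathbf 1\{v=0\}$.

The probe $v/v(x)$ gives $\zeta_h(x)=0$ whenever $|v(x)|\ge1/2$, with $\psi=\phi$ and $B=6$. Yet no polynomial approximates $g$ uniformly to better than $1/2$. Polynomial interpolation at $0$ and nearby points also has unbounded error at $x$. So lifting the features and running least squares controls neither earlier error measure.

**Remark (Comparison with PC-PG).** PC-PG's bound involves only the covers it actually builds, and its aggregation bound has no dimension factor. It can therefore be numerically smaller than ours when both apply.

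## 5 Discussion

A linear model can support exploration even when it is arbitrarily wrong on most of the state space. It suffices that the features can distinguish the comparator's pairs from the failures, and the agent need not learn how they do so.

Three questions remain. Near $\eta=d^{-1/2}$, Theorem 4.2 gives only a quasi-polynomial bound. We do not know whether the factor $\widetilde O(D)$ in backup mode can be reduced to $\widetilde O(\sqrt D)$. Finally, our polynomials have high degree, and we have not tried to optimize them.

## A Critic Analysis (Algorithm 1)

We use a potential bound (Lemma F.1) and a concentration inequality (Lemma F.2), both stated in Appendix F. The parameter choices ensure that
$$KN\le\beta n,\qquad5\sqrt{\iota/n}\le\beta\le\alpha/8,\qquad\sqrt{n\iota}/K\le\lambda/8.\tag{2}$$
The function $F$ has Lipschitz constant $\mathrm{poly}(n,1/\lambda)$, so the bisection takes logarithmically many steps.

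**Lemma A.1 (Critic).** *Let each $x_i$ depend arbitrarily on the past. Suppose $y_i$ has conditional mean $g(x_i)$ for a fixed $g\in\mathcal T_h$. With probability at least $1-2e^{-\iota}$:*

*(a) For every probe $p$, every pair $x$, and every $y$ plausible at $x$,*
$$|p(x)|\,|y-g(x)|\le R\,\mathrm{def}_h(p)+\alpha.$$
*In particular, $|y-g(x)|\le R\zeta_h(x)+\alpha$.*

*(b) At most $\beta n$ rounds have $\omega_i=1$. In every other round, $\widehat y_i$ is plausible at $x_i$.*

*(c) $\big|\sum_i(\widehat y_i-g(x_i))\big|\le\beta n$.*

*Part (a) also holds for a critic run for no rounds.*

*Proof.* If $\omega_i>0$, then $\|z_i\|^2_{\Lambda^{-1}}>1$ before the update. Lemma F.1, applied with weights $\omega_i/K$, gives
$$\sum_i\omega_i\le KN\le\beta n.\tag{3}$$
If $\omega_i<1$, then $\widehat y_i$ is plausible in round $i$. It stays plausible because $\Lambda$ only grows. This proves (b).

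Step 2 ensures $(y_i-\widehat y_i)F(\widehat y_i)\le1/2$ for every label. Since $\|\Phi_i\|^2\le3$, each round increases $\|S\|^2$ by at most $4$. So $\|S\|\le2\sqrt n$ at the end.

The vectors $(y_i-g(x_i))\Phi_i$ are martingale differences of norm at most $\sqrt3$, because $\Phi_i$ is chosen before $y_i$ is seen. By Lemma F.2, their sum has norm at most $\sqrt{6n\iota}$ with probability at least $1-2e^{-\iota}$. Subtracting $S$ gives
$$\Big\|\sum_i(\widehat y_i-g(x_i))\Phi_i\Big\|\le5\sqrt{n\iota}.\tag{4}$$
The first coordinate of (4), together with (2), gives (c).

The rest of the argument is deterministic given (4), so it holds for all probes at once. Fix $p=u\cdot\psi$ and let $\xi=\mathrm{def}_h(p)$. Choose $q=w\cdot\psi$ with $\|w\|\le B$ and $|pg-q|\le\xi$ everywhere. Put $\ell=(u,-w)$, so that $\ell\cdot z(x,y)=p(x)y-q(x)$. Define
$$a_i=\ell\cdot z_i,\qquad e_i=p(x_i)g(x_i)-q(x_i).$$
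Then $|e_i|\le\xi$ and $a_i-e_i=p(x_i)(\widehat y_i-g(x_i))$. Taking the inner product of the sum in (4) with $(0,\ell\otimes u)$ gives
$$\sum_i\omega_ia_i(a_i-e_i)\le5\sqrt2\,B^2\sqrt{n\iota}.$$
Since $2a(a-e)\ge a^2-e^2$, it follows from (3) that
$$\sum_i\omega_ia_i^2\le KN\xi^2+15B^2\sqrt{n\iota}.$$
Using (2), we obtain
$$\|\ell\|_\Lambda^2=\lambda\|\ell\|^2+\frac1K\sum_i\omega_ia_i^2\le2\lambda B^2+N\xi^2+2\lambda B^2=N\xi^2+\alpha^2/2.$$
This bound also holds when there are no rounds.

For $y$ plausible at $x$, Cauchy–Schwarz gives
$$|p(x)y-q(x)|\le\sqrt2\,\|\ell\|_\Lambda\le\sqrt{2N}\,\xi+\alpha.$$
Combining this with $|p(x)g(x)-q(x)|\le\xi$ proves (a). ∎

## B Analysis of the Outer Loop (Algorithm 2)

### B.1 Termination and the Good Event

**Lemma B.1.** *Each $\Gamma_h$ and each $\Omega_h$ is updated at most $N$ times. Hence there are at most $2HN+1$ epochs. Every record has $4\alpha\le\Delta\le1$.*

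*Proof.* The matrix $X$ added to $\Gamma_h$ is an average over unknown pairs, so $\mathrm{tr}(\Gamma_h^{-1}X)\ge1$.

A recorded pair is known and has $Q_h(x_i)>0$. So the planning critic does not abstain there, and $Q_h(x_i)\le\widehat g_h(x_i)-b_h(x_i)$. Thus $\Delta\ge b_h(x_i)+4\alpha$. In particular, $\Delta^2\|\psi(x_i)\|^2_{\Omega_h^{-1}}\ge1$. Also $\Delta\le1$, since it is a difference of two numbers in $[0,1]$.

Lemma F.1, with unit weights, now applies to both matrices. ∎

Let $E_h$ be the set of states at which the final planning critic of layer $h$ abstains on some action. The *good event* is that the following hold in every epoch.

- **(E1)** Every critic satisfies Lemma A.1.
- **(E2)** $\nu_h(E_h)\le2\beta$ whenever $\nu_h$ is defined.
- **(E3)** Each frequency in step 2 is within $\beta$ of its mean. Each matrix added to $\Gamma_h$ is within $\beta$ of $\mathbb E_\rho\psi\psi^\top$ in Frobenius norm.
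- **(E4)** In each audit, the sample average of $Q_h(x)-g_h(x)-\mathbf 1\{x\text{ unknown}\}$ is within $\beta$ of its mean.

Conditionally on the past, (E3) and (E4) follow from Lemma F.2 and (2), since the increments have norm at most $3$.

For (E2), let $E^{(i)}\supseteq E_h$ be the abstention set at the start of round $i$. If the sampled state lies in $E^{(i)}$, then no value is plausible at the chosen pair, so $\omega_i=1$. By (3), this happens at most $\beta n$ times. Lemma F.2 then gives
$$n\,\nu_h(E_h)\le\sum_i\nu_h(E^{(i)})\le2\beta n.$$

Each epoch uses at most $6H$ concentration bounds. The total failure probability is therefore at most $36H^2Ne^{-\iota}=\delta/2$.

By (E3), every rejection sampler accepts with probability at least $\alpha$. At most $6H^2Nn$ draws are requested. Except with probability $\delta/2$, each takes at most $\lceil\alpha^{-1}\ln(12H^2Nn/\delta)\rceil$ attempts. So the number of episodes is
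$$\widetilde O(H^2Nn/\alpha)=\widetilde O\big(H^2D^9B^8/\alpha^9\big).\tag{5}$$
Each step of an episode takes $\widetilde O(A\cdot\mathrm{poly}(D))$ operations. From now on we work on the good event.

### B.2 Coverage and Optimism

The critic is trained on $\nu_{h+1}$, which may put most of its mass on badly modeled states. The next lemma shows that it nevertheless rarely abstains after a well-modeled known pair.

**Lemma B.2 (Coverage).** *For $h<H$ and every known pair $x$ at layer $h$,*
$$P_h(E_{h+1}\mid x)\le R\zeta_h(x)+\alpha.$$

*Proof.* Let $g=P_h\mathbf 1_{E_{h+1}}\in\mathcal T_h$. Let $\rho_1,\dots,\rho_J$ be list $h$, where $0\le J\le N$. By (E2),
$$\sum_j\mathbb E_{\rho_j}g^2\le\sum_j\mathbb E_{\rho_j}g\le2N\beta=2\lambda.$$
Take a probe $p$ with $p(x)=1$ and defect $\xi$. Choose $q=w\cdot\psi$ with $\|w\|\le B$ and $|pg-q|\le\xi$. Then $|q|\le\xi+Bg$ everywhere.

By (E3), $\|w\|^2_{\Gamma_h}\le2\lambda B^2+\sum_j\mathbb E_{\rho_j}q^2$. Minkowski's inequality gives
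$$\|w\|_{\Gamma_h}\le\sqrt{2\lambda}\,B+\sqrt N\,\xi+\sqrt{2\lambda}\,B=\sqrt N\,\xi+\alpha.$$
Since $x$ is known,
$$g(x)\le\xi+|q(x)|\le\xi+\|w\|_{\Gamma_h}\le R\xi+\alpha.$$
Take the infimum over $p$. ∎

**Lemma B.3 (Optimism along a comparator).** *Define*
$$e_h(s,a)=\begin{cases}R\zeta_h(s,a)+\alpha+b_h(s,a)&\text{in backup mode,}\\2R\max_{a'}\zeta_h(s,a')+2\alpha&\text{in rollout mode.}\end{cases}$$
*In every epoch, for all $\pi$ and $G$,*
$$\mathbb E\,V_1(s_1)\ge V_G^\pi-H\alpha-\sum_h\mathbb E_\pi\big[\mathbf 1\{x_h\in G_h\}\,(e_h+R\zeta_h)(x_h)\big].$$

*Proof.* In both modes, $V_h(s)=c_h$ if $s$ has an unknown action. We claim that every known pair $x=(s,a)$ satisfies
$$V_h(s)\ge g_h(x)-e_h(x)-\mathbf 1\{s\in E_h\}.\tag{6}$$
This is immediate if $s\in E_h$ or if $s$ has an unknown action, since $g_h\in[0,c_h]$.

Otherwise, Lemma A.1(a) gives $|\widehat g_h-g_h|\le R\zeta_h+\alpha$ at all actions of $s$. In backup mode, it follows that $V_h(s)\ge Q_h(x)\ge g_h(x)-e_h(x)$. In rollout mode, $V_h(s)=g_h(s,\widehat\pi_h(s))$, and a greedy choice loses at most twice the largest prediction error. This proves (6).

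Now run $\pi$. Let $T$ be the first layer whose pair is unknown or outside $G$, with $T=H+1$ if there is none. The event $\{h<T\}$ is determined by $x_1,\dots,x_h$. Telescoping (6) therefore gives
$$\mathbb E\,V_1(s_1)\ge\mathbb E_\pi\Big[V_T(s_T)+\sum_{h<T}\big(r_h(x_h)-e_h(x_h)-\mathbf 1\{s_h\in E_h\}\big)\Big].$$
If $x_T$ is unknown, then $V_T(s_T)=c_T$ is at least all the remaining reward. If $x_T\notin G_T$, no further reward counts toward $V^\pi_G$. So $\mathbb E_\pi[V_T(s_T)+\sum_{h<T}r_h(x_h)]\ge V_G^\pi$.

Finally, $\Pr(s_1\in E_1)\le2\beta\le\alpha$. For $h\ge2$, Lemma B.2 gives
$$\Pr(h<T,\ s_h\in E_h)\le\mathbb E_\pi\big[\mathbf 1\{h-1<T\}\,R\zeta_{h-1}(x_{h-1})\big]+\alpha.$$
Sum over $h$ and use $\mathbf 1\{h<T\}\le\mathbf 1\{x_h\in G_h\}$. ∎

### B.3 The Returned Policy and the Penalty

**Lemma B.4.** *For all $\pi$ and $G$, the returned policy satisfies*
$$V^{\widehat\pi}\ge V_G^\pi-6H\alpha-3R\sum_h\mathbb E_\pi\big[\mathbf 1\{x_h\in G_h\}\max_a\zeta_h(s_h,a)\big]\qquad\text{in rollout mode,}$$
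$$V^{\widehat\pi}\ge V_G^\pi-10H\alpha-\sum_h\mathbb E_\pi\big[\mathbf 1\{x_h\in G_h\}\,(2R\zeta_h+b_h)(x_h)\big]\qquad\text{in backup mode.}$$

*Proof.* Step 2 did not trigger in the last epoch. By (E3), $\widehat\pi$ plays an unknown pair at each layer with probability at most $3\alpha$. In rollout mode this gives $V^{\widehat\pi}\ge\mathbb E\,V_1(s_1)-3H\alpha$.

In backup mode the audit also passed. Thus every audit round satisfies
$$Q_h(x_i)-\widehat y_i\le4\alpha+\mathbf 1\{x_i\text{ unknown}\}+\mathbf 1\{\omega_i=1\}.$$
Averaging, and using Lemma A.1(b), Lemma A.1(c) and (E4), we get
$$\mathbb E_{\widehat\pi}[Q_h(x_h)-g_h(x_h)]\le4\alpha+3\beta+3\alpha\le8\alpha.$$
Since $\widehat\pi$ is greedy, the left sides sum over $h$ to $\mathbb E\,V_1(s_1)-V^{\widehat\pi}$. Hence $V^{\widehat\pi}\ge\mathbb E\,V_1(s_1)-8H\alpha$.

Combine each bound with Lemma B.3. ∎

**Lemma B.5 (Penalty).** *Let $(x_j,\Delta_j)$ be the records at layer $h$. Every probe $p$ satisfies*
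$$|p(x_j)|\,\Delta_j\le2R\,\mathrm{def}_h(p)+2\alpha\quad\text{for all }j.\tag{7}$$
*If $p(x)=1$, then*
$$b_h(x)\le\frac\alpha2+\sqrt N\,\max_j|p(x_j)|\,\Delta_j,\tag{8}$$
*where an empty maximum is zero.*

*Proof.* Each $\Delta_j$ is the difference of two values that are plausible at $x_j$ for two critics with the same target. Applying Lemma A.1(a) to both gives (7).

Write $p=u\cdot\psi$. If $p(x)=1$, then $1\le\|u\|_{\Omega_h}\|\psi(x)\|_{\Omega_h^{-1}}$. Hence
$$b_h(x)^2\le\|u\|_{\Omega_h}^2\le\lambda B^2+\sum_jp(x_j)^2\Delta_j^2.$$
There are at most $N$ records, and $\sqrt\lambda B\le\alpha/2$. This gives (8). ∎

## C Proofs of the Upper Bounds

### C.1 The Agnostic Setting (Theorem 4.5)

Let $\alpha\le1$ be the largest power of two with $13HR\alpha\le\epsilon$. Since $R=O(\sqrt{D\log(2B/\alpha)})$, we have $1/\alpha=\widetilde O(H\sqrt D/\epsilon)$. This gives the stated bound on $R$, and (5) gives the sample complexity.

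Apply Lemma B.4 with $G$ containing all pairs. The rollout claim follows directly.

In backup mode, combine (7) and (8) and take the infimum over probes:
$$b_h(x)\le2R^2\zeta_h(x)+3R\alpha.$$
The loss is thus at most $13HR\alpha+(2R+2R^2)\sum_h\mathbb E_\pi\zeta_h(x_h)$. Since $R\ge2$, the claim follows. ∎

### C.2 Partially Well-specified Models (Theorem 4.2)

Take
$$\alpha=\frac{\epsilon}{20H},\qquad B=2W^{t+1},\qquad\psi=\frac1{\sqrt2}\big(\phi^{\otimes t},\phi^{\otimes(t+1)}\big),$$
with symmetric tensors written in an orthonormal basis. Then $Z=dW/\alpha\ge40$. With $C_t=\binom{d+t-1}{t}$, the dimension is $D=C_t+C_{t+1}\le2dC_t\le2d^{t+1}$. So (5) gives the stated cost.

**Protected pairs have small local misspecification.** Let $x$ be protected by $u$, and let $p=(u\cdot\phi)^t$. For $g\in\mathcal T_h$, take $q=p\cdot(v\cdot\phi)$ with $v$ from Definition 4.1. Both $p$ and $q$ have coefficient norm at most $B$, and $p(x)=1$.

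On $\mathcal N(x)$ we have $pg=q$. Elsewhere, $|pg-q|\le\eta^t(2+W)$. Thus
$$\zeta_h(x)\le\mathrm{def}_h(p)\le\xi:=3W\eta^t.$$

Next, $4/\lambda=128W^{2t+2}/\alpha^2\le Z^{2t+4}$. This gives $N\le25tD\log_2Z$, and so $R^2\le4N\le200\,t\,d\,C_t\log_2Z$. By (1),
$$R^2\xi^2\le1800\,dW^2(\log_2Z)\,Z^{-6}\le1800\,\alpha^2(\log_2Z)\,Z^{-4}<\alpha^2.\tag{9}$$

**Rollout mode.** If $x_h\in G_h$, then every action at $s_h$ is protected. Lemma B.4 and (9) bound the loss by $9H\alpha\le\epsilon$.

**Backup mode.** We first show that no protected pair is ever recorded. If $x_j$ were protected, then (7) and (9), applied to its probe, would give $\Delta_j\le2R\xi+2\alpha<4\alpha$. This contradicts Lemma B.1.

Now let $x\in G_h$ have probe $p$. Since $\mathcal N(x)\subseteq G_h$ consists of protected pairs, every record lies outside $\mathcal N(x)$. Hence $|p(x_j)|\Delta_j\le\eta^t$ for all $j$. By (8) and (9),
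$$b_h(x)\le\alpha/2+\sqrt N\,\eta^t\le\alpha.$$
Lemma B.4 then bounds the loss by $13H\alpha\le\epsilon$.

**Bounds on $t$.** The case $\eta=0$ is immediate.

For $d\ge2$ and $j\ge1$, we have $(d+j-1)/j\le d(j+1)/(2j)$. Multiplying over $j\le t$ gives
$$tC_t\le d^t\,t(t+1)2^{-t}\le2d^t.$$
If $\eta\le d^{-1/2-c}$, the left side of (1) is therefore at most $2d^{-2ct}$. For $t\ge4\ln Z/(c\ln d)$, this is at most $2Z^{-8}\le Z^{-6}$.

In general, $C_t\le(e(1+d/t))^t$. If $t\ge16\eta^2d$ and $\eta\le1/2$, then $C_t\eta^{2t}\le(5e/16)^t\le0.85^t$. If also $t\ge100\ln Z$, then $t\cdot0.85^t\le e^{-t/10}\le Z^{-6}$. ∎

## D Proof of the Lower Bound (Theorem 4.3)

Let $k=\lfloor d/2\rfloor$. Two independent uniform vectors in $\{\pm k^{-1/2}\}^k$ have inner product above $\eta$ in magnitude with probability at most $2e^{-\eta^2k/2}$. Since $2^L\le e^{\eta^2k/4}$, a union bound shows that there are $2^L$ unit vectors whose pairwise inner products are at most $\eta$ in magnitude.

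Layers $1,\dots,L$ form a deterministic binary tree. Layers $L+1,\dots,2L$ have two absorbing states, *win* and *lose*. Only *win* is rewarded, with $1/H$ per step. One secret pair $x^\star$ among the $2^L$ pairs of layer $L$ leads to *win*, and the others lead to *lose*.

Assign distinct vectors $v_s$ from the family above to the states of each layer. Set $\phi(s,a)=e_a\otimes v_s$, padded with a zero if $d$ is odd. These features do not depend on $x^\star$.

Each pair $x$ is protected by $u=\phi(x)$. Indeed, $\mathcal N(x)=\{x\}$, and there $g=v\cdot\phi$ for $v=g(x)\phi(x)$, which has norm at most $2$.

Draw $x^\star$ uniformly. Couple an algorithm that uses $m$ episodes with its run on the MDP in which every pair of layer $L$ leads to *lose*. The two runs agree unless the second one plays $x^\star$, which has probability at most $m2^{-L}$.

A policy of value above $1/4$ must play $x^\star$ with probability above $1/2$. The output of the second run does this for at most one pair. So the success probability is at most $(m+1)2^{-L}$, which proves the theorem. ∎

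**Optimality of $\sqrt D$.** In this family, take $\psi=\phi$ and $B=2$. The probe $p=\phi(x)\cdot\phi$, with $q=g(x)p$, shows that $\zeta_h\le2\eta$ everywhere. For large $d$, choose $L=\lceil\ln^2d\rceil$ and $\eta=\sqrt{4L/k}$. Then
$$\sum_h\max_x\zeta_h(x)\le4L\eta=O(\ln^3d/\sqrt d).$$
A guarantee with factor $o(\sqrt d/\ln^3d)$ and $\epsilon=1/8$ would yield value above $1/4$. That requires $2^{L-1}-1=d^{\omega(1)}$ episodes.

## E Proof of Proposition 4.6

For part 1, use $p=1$ and $q=v\cdot\phi$. For part 2, let $p$ be the indicator of the class of $x$, and let $q=g(x)p$.

For part 3, let $\rho$ be the given distribution. Let $\Sigma=\mathbb E_\rho\phi\phi^\top$ and $\kappa(x,x')=\phi(x)^\top\Sigma^{-1}\phi(x')$. Fix $g\in\mathcal T_h$, and let $v$ be its least-squares coefficient under $\rho$.

By the Sherman–Morrison formula, replacing $\rho$ by $(\rho+\delta_{x'})/2$ changes the prediction at $x$ by
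$$\frac{\kappa(x,x')\,\big(g(x')-v\cdot\phi(x')\big)}{1+\kappa(x',x')}.$$
Both predictions are within $\tau_h(x)$ of $g(x)$. Also, $1+\kappa(x',x')\le2/\sigma$. Therefore
$$\big|\kappa(x,x')\,\big(g(x')-v\cdot\phi(x')\big)\big|\le4\tau_h(x)/\sigma\quad\text{for all }x'.$$

The constant function $1$ belongs to $\mathcal T_h$. Its fit has $\Sigma$-norm at most $1$ and predicts at least $1/2$ at $x$. By Cauchy–Schwarz, $\kappa(x,x)\ge1/4$.

Take $p=\kappa(x,\cdot)/\kappa(x,x)$, which does not depend on $g$, and take $q=p\cdot(v\cdot\phi)$. Then $p(x)=1$ and $|pg-q|\le16\tau_h(x)/\sigma$. Both $v$ and the coefficient of $p$ in $\phi$ have norm at most $2\sigma^{-1/2}$. So $p$ and $q$ have coefficient norm at most $6/\sigma$ in $\psi$. ∎

## F Auxiliary Lemmas

**Lemma F.1 (Elliptical potential).** *Let $M_0=\lambda I_k$ with $k\le2D$, and let $M_j=M_{j-1}+\gamma_jX_j$, where $\gamma_j\in[0,1]$, $X_j\succeq0$ and $\mathrm{tr}\,X_j\le2$. Suppose that $\mathrm{tr}(M_{j-1}^{-1}X_j)\ge1$ whenever $\gamma_j>0$. Then $\sum_j\gamma_j\le N$.*

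*Proof.* Each update multiplies the determinant by at least $1+\gamma_j\ge2^{\gamma_j}$. For any finite number of updates, put $m=\sum_j\gamma_j/k$. The AM–GM inequality gives
$$2^m\le1+\frac{2m}\lambda\le\frac2\lambda(1+m).$$
Since $\log_2(1+m)\le1+m/2$, we get $m\le2\log_2(4/\lambda)$. Hence $km\le N$. ∎

**Lemma F.2 (Pinelis, 1994, Theorem 3.5).** *Let $X_1,\dots,X_n$ be martingale differences in a Euclidean space with $\|X_i\|\le b$. For every $\iota>0$,*
$$\Pr\Big(\Big\|\sum_iX_i\Big\|\ge b\sqrt{2n\iota}\Big)\le2e^{-\iota}.$$
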